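# A Note on the Limits of Modeling Self-Suspension as Blocking: Non-Preemptive Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang, and Nelissen proved that, under fully preemptive fixed-priority scheduling on one processor, the self-suspension of a higher-priority task $\tau_i$ can be charged as a blocking time of $\min(C_i,S_i)$. We show that this fails when tasks have non-preemptive sections, a setting in which Liu's textbook uses the same charge. For constrained-deadline sporadic tasks, we then determine the smallest safe blocking time that depends only on the suspension parameters and the longest lower-priority section. It charges the suspension of $\tau_i$ to task $\tau_k$ exactly $2^{k-1-i}$ times, even when $\tau_k$ has the lowest priority. The lower bound uses long sections in the higher-priority tasks. We also give a safe blocking time without exponential factors, which uses the section lengths of those tasks.

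## 1 Introduction

This note examines how far the schedulability test proved by Chen, Huang, and Nelissen [1] extends beyond fully preemptive scheduling. The test is from Liu's book [2, Pages 164–165], and its blocking term appears earlier in the work of Rajkumar, Sha, and Lehoczky [3]. Both sources combine it with blocking by lower-priority tasks, which the proof in [1] does not cover. We refute Liu's combined test, prove two corrected tests, and construct task sets on which they are exact.

We use the following model. There are $n$ sporadic tasks $\tau_1,\dots,\tau_n$ on one processor, indexed from the highest priority to the lowest. Task $\tau_i$ releases jobs at nonnegative times at least $T_i$ apart and has relative deadline $D_i\le T_i$. Each of its jobs

- executes for at most $C_i>0$ time units;
- suspends at most $K_i$ times and for at most $S_i$ time units in total, where $K_i$ and $S_i$ are both zero or both positive;
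- may execute finitely many non-preemptive *sections*, each of length at most $\theta_i$.

Suspensions and sections can be placed arbitrarily, and differently in each job, except that a job cannot suspend inside a section. A suspension at the very start of a job counts towards $K_i$. We write
$$\Theta_k=\max_{i>k}\theta_i,\qquad \Theta_n=0 .$$

A job is *pending* from its release until it has neither execution nor suspension left. It is *ready* if it is pending, it is not suspended, and the previous job of its task has finished. At time $t$, an unfinished section that began before $t$ continues. If there is none, the highest-priority ready job executes. All activities occupy half-open intervals $[a,b)$.

## 2 Suspension Time, Non-Preemptive Sections, and Blocking Time

We say that $\tau_k$ *passes* with blocking time $B_k$ if
$$\exists t \mid 0<t\le D_k,\qquad C_k+B_k+\sum_{i=1}^{k-1}\left\lceil \frac{t}{T_i}\right\rceil C_i\le t. \tag{1}$$
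A *blocking rule* assigns a number $B_k\ge0$ to each task of each task set. It is *safe* if no deadline can be missed in a task set whose tasks all pass.

Without suspensions, the classical safe rule is $B_k=\Theta_k$. Without sections, $B_k=S_k+\sum_{i<k}\min(C_i,S_i)$ is safe by [1]. Since a job can be blocked at its release and again after each suspension, Liu [2, Section 6.8] combines the two rules into
$$B_k^{\rm Liu}=S_k+(K_k+1)\Theta_k+\sum_{i=1}^{k-1}\min(C_i,S_i). \tag{2}$$
For rate-monotonic priorities and $D_i=T_i$, the same term is used in the utilization test
$$\frac{C_k+B_k}{T_k}+\sum_{i=1}^{k-1}\frac{C_i}{T_i}\le k(2^{1/k}-1). \tag{3}$$

The proof in [1] deletes jobs from a schedule, relying on the fact that lower-priority jobs cannot affect higher-priority ones. Sections destroy this property, and Eq. (2) is in fact unsafe. Consider the following tasks, where $D_i=T_i$ and unlisted parameters are zero:

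- $T_1=100,\ C_1=40,\ S_1=1,\ K_1=1$;
- $T_2=120,\ C_2=30$;
- $T_3=1000,\ C_3=40,\ \theta_3=20$.

Eq. (2) gives the blocking times $41$, $21$, and $1$. The left-hand sides of Eq. (3) are $0.81$, $0.825$, and $0.691$, so all tasks satisfy Eq. (3). They also pass Eq. (1).

Release $\tau_3$ at $0$, $\tau_1$ at $1$ and $101$, and $\tau_2$ at $22$. Task $\tau_3$ executes a section in $[0,20)$. Task $\tau_1$ executes in $[20,21)$ and suspends in $[21,22)$, which lets $\tau_3$ execute a second section in $[21,41)$. Then $\tau_1$ executes in $[41,80)$ and $[101,141)$. Task $\tau_2$ finishes at $150$, after its deadline $142$.

We will prove that either of the following terms can replace Eq. (2):
$$B_k^{\rm lin}=S_k+(K_k+1)\Theta_k+\sum_{i=1}^{k-1}\min(C_i,\;S_i+K_i\Theta_i), \tag{4}$$
$$B_k^{\rm exp}=S_k+(K_k+1)\Theta_k+\sum_{i=1}^{k-1}2^{k-1-i}\,(S_i+K_i\Theta_k). \tag{5}$$
Eq. (4) reduces to the two known rules in their respective settings. Through $\Theta_i$, however, it depends on sections of tasks whose priority is *higher* than that of $\tau_k$. Eq. (5), like Eq. (2), ignores those sections. Our main result is that its exponential coefficients cannot be reduced.

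The analysis of [1] has since been sharpened and generalized [4, 5, 6], in each case for fully preemptive scheduling. Other flaws in analyses of self-suspension are surveyed in [7], and Günzel and Chen [8] refuted a suspension-as-blocking test for preemptive EDF. Self-suspending tasks with non-preemptive segments have also been analyzed by other methods [9], which our examples do not address. We know of no earlier counterexample to Eq. (2), and of no earlier determination of the optimal blocking time in this model.

The closest earlier route to a safe rule is to treat non-preemptive blocking as additional suspension, as Liu and Anderson [10] did for global EDF. Together with [1], this gives Eq. (4) with $K_i+1$ in place of $K_i$ in the sum, and so charges even tasks that never suspend.

Two ingredients of our proofs are borrowed. Measuring a lag behind an ideal schedule is a standard technique, e.g., [11]. A non-preemptive job pushing higher-priority work into the future is the effect behind the revised analysis of CAN [12].

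## 3 Our Proof of the Upper Bounds

Since jobs cannot be deleted, we keep an arbitrary schedule fixed and measure how far it falls behind a processor on which nothing suspends.

For $0\le j\le n$, *level $j$* consists of $\tau_1,\dots,\tau_j$. A section is *below level $j$* if it belongs to any other task. We use the following quantities.

- $A_j(s,t)$ is the total actual execution time of the level-$j$ jobs released in $[s,t)$.
- $W_j(t)$ is the remaining execution time at $t$ of the level-$j$ jobs released before $t$. The part belonging to $\tau_j$ is $w_j(t)$.
- $V_j(t)$ is the same quantity as $W_j(t)$, but on a *reference processor* that receives only the level-$j$ jobs and executes whenever it has work. Its idle time in $[s,t)$ is $\operatorname{idle}_j(s,t)$.
- $\rho_j(t)$ is the remaining length at $t$ of a section below level $j$ that began before $t$, or $0$ if there is none.

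We define
$$\operatorname{lag}_j(t)=W_j(t)+\rho_j(t)-V_j(t).$$
In particular, $\operatorname{lag}_j(0)=0$ and $\operatorname{lag}_0(t)=\rho_0(t)$.

An instant $t$ is *$j$-free* if $\rho_j(t)=0$ and no level-$j$ job executes at $t$. By the scheduling rule, no level-$j$ job is ready at such an instant. A $j$-free instant is also $(j-1)$-free, and every section below level $j$ begins at a $j$-free instant.

Let $\operatorname{lost}_j(s,t)$ be the measure of the set consisting of the $j$-free instants in $[s,t)$ and the entire sections below level $j$ that begin in $[s,t)$. This quantity is nonnegative and additive over adjacent intervals.

**Property 1.** For $1\le j\le n$ and $s\le t$,
$$\operatorname{lag}_j(t)=\operatorname{lag}_j(s)+\operatorname{lost}_j(s,t)-\operatorname{idle}_j(s,t), \tag{6}$$
$$\operatorname{lag}_j(t)\le \operatorname{lag}_{j-1}(t)+w_j(t). \tag{7}$$

**Proof.** The time in $[s,t)$ during which level $j$ does not execute is $\operatorname{lost}_j(s,t)+\rho_j(s)-\rho_j(t)$. Hence
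$$W_j(t)+\rho_j(t)=W_j(s)+\rho_j(s)+A_j(s,t)-(t-s)+\operatorname{lost}_j(s,t). \tag{8}$$
Subtracting $V_j(t)=V_j(s)+A_j(s,t)-(t-s)+\operatorname{idle}_j(s,t)$ gives Eq. (6).

Since $V_j(t)=\max_{0\le x\le t}\{A_j(x,t)-(t-x)\}$, we have $V_j\ge V_{j-1}$. Together with $W_j=W_{j-1}+w_j$ and $\rho_j\le\rho_{j-1}$, this gives Eq. (7). ∎

In the next two lemmas, $J$ is a job with release time $r$ and finishing time $f$, and the previous job of its task, if any, has finished by $r$.

**Lemma 1.** Let $J$ belong to $\tau_i$, let $k\ge i$, and let $r\le t\le f$. If $J$ suspends for $\sigma$ time units in $[r,t)$, then
$$\operatorname{lost}_k(r,t)\le\sigma+K_i\Theta_k .$$
If, in addition, $t<f$ and $t$ is $k$-free, then $K_i$ can be replaced by $K_i-1$.

**Proof.** Every $k$-free instant in $[r,f)$ lies in a suspension of $J$. Cut the suspensions off at $t$ and extend each to the right by $\Theta_k$. The resulting intervals cover the set measured by $\operatorname{lost}_k(r,t)$. Under the additional assumption, $t$ lies in a suspension and no section crosses $t$, so that suspension needs no extension. ∎

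**Lemma 2.** Suppose that $\tau_k$ passes with $B_k\ge0$, that $J$ belongs to $\tau_k$, and that $\operatorname{lag}_k(r)\le B_k-S_k-K_k\Theta_k$. Then $f\le r+D_k$, and
$$\operatorname{lag}_k(t)\le\operatorname{lost}_k(f,t)\qquad\text{for all }t\ge r+T_k .$$

**Proof.** Let $t^*$ satisfy Eq. (1). Let $s\le r$ be the last time with $V_k(s)=0$, which exists because $V_k$ is left-continuous. Put $e=s+t^*\le r+D_k$. Since $t^*\le T_k$, Eq. (1) gives
$$A_k(s,e)\le t^*-B_k .$$
For $s<x\le r$ we have $V_k(x)=A_k(s,x)-(x-s)>0$, so $e>r$. The reference processor idles for at least $B_k$ time units in $[s,e)$ and does not idle in $[s,r)$. Thus $\operatorname{idle}_k(r,e)\ge B_k$.

Suppose that $f>e$, and let $\sigma\le S_k$ be the suspension time of $J$ in $[r,e)$. We have $W_k(r)+\rho_k(r)=\operatorname{lag}_k(r)+A_k(s,r)-(r-s)$. Eq. (8) and Lemma 1 therefore give
$$0\le W_k(e)\le \operatorname{lag}_k(r)+A_k(s,e)-t^*+\operatorname{lost}_k(r,e)\le\sigma-S_k .$$
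So $W_k(e)=0$ and $\sigma=S_k$. Then $J$ has neither execution nor suspension left at $e$, a contradiction. Hence $f\le e$.

Finally, $\operatorname{lag}_k(r)+\operatorname{lost}_k(r,f)\le B_k$ by Lemma 1, and $\operatorname{idle}_k(r,t)\ge B_k$ for $t\ge r+T_k$. The second claim follows from Eq. (6). ∎

**Theorem 1.** If every task $\tau_k$ passes with $B_k=\min(B_k^{\rm lin},B_k^{\rm exp})$, then every job meets its deadline.

**Proof.** For a job of $\tau_k$, let $r$ be its release time and let $f'$ be the finishing time of the previous job, with $f'=0$ for the first job. We prove
$$f'\le r\quad\text{and}\quad\operatorname{lag}_k(r)\le\operatorname{lost}_k(f',r), \tag{9}$$
$$\operatorname{lag}_k(r)\le B_k-S_k-K_k\Theta_k \tag{10}$$
by induction on $k$ and, for fixed $k$, over the jobs in release order.

For the first job, Eq. (9) follows from Eq. (6). By Lemma 2, a job that satisfies Eqs. (9) and (10) meets its deadline, and the next job satisfies Eq. (9). It remains to derive Eq. (10) from Eq. (9). We may assume both statements for all jobs of $\tau_1,\dots,\tau_{k-1}$, so each of these tasks has at most one pending job at any time. We treat the two terms of the minimum in two steps.

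**Step 1: The linear term.** Put $X_j=\sum_{i\le j}\min(C_i,S_i+K_i\Theta_i)$. We claim that, for $0\le j<k$,
$$\operatorname{lag}_j(t)\le X_j\qquad\text{at every $j$-free instant }t. \tag{11}$$

For $j=0$, both sides are zero. Let $j\ge1$. By Eq. (7) and induction on $j$, we have $\operatorname{lag}_j(t)\le X_{j-1}+w_j(t)$. This proves the claim if $\tau_j$ has no pending job at $t$. Otherwise it gives $\operatorname{lag}_j(t)\le X_{j-1}+C_j$.

In the latter case, let $r_j$ be the release time of the pending job. Eq. (10) for that job gives $\operatorname{lag}_j(r_j)\le\Theta_j+X_{j-1}$. By Eq. (6) and the second part of Lemma 1,
$$\operatorname{lag}_j(t)\le\Theta_j+X_{j-1}+S_j+(K_j-1)\Theta_j=X_{j-1}+S_j+K_j\Theta_j .$$
The two bounds together prove Eq. (11).

Now return to the job of $\tau_k$. If $[f',r)$ contains no $k$-free instant, then $\operatorname{lag}_k(r)\le0$ by Eq. (9). Otherwise, let $q$ be the supremum of these instants. At each such instant $t$ we have $w_k(t)=0$, so $\operatorname{lag}_k(t)\le X_{k-1}$ by Eqs. (7) and (11). Moreover, $\operatorname{lost}_k(t,r)\le q-t+\Theta_k$. Taking $t$ arbitrarily close to $q$ in Eq. (6) yields
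$$\operatorname{lag}_k(r)\le X_{k-1}+\Theta_k=B_k^{\rm lin}-S_k-K_k\Theta_k .$$

**Step 2: The exponential term.** Put
$$Z_0=0,\qquad Z_j=2Z_{j-1}+S_j+K_j\Theta_k .$$
Then $Z_{k-1}$ is the sum in Eq. (5). Call $[a,b)$ a *$j$-interval* if no job of $\tau_{j+1},\dots,\tau_k$ is pending in it. On its subintervals, $\operatorname{lost}_j$ and $\operatorname{lost}_k$ coincide. We claim that, for $0\le j<k$ and every $j$-interval $[a,b)$,
$$\operatorname{lost}_k(a,b)>Z_j\quad\Longrightarrow\quad\operatorname{lag}_j(b)\le Z_j+\Theta_k. \tag{12}$$

For $j=0$, the premise makes the interval nonempty. A section that crosses $b$ must then be below level $k$, so $\operatorname{lag}_0(b)=\rho_0(b)\le\Theta_k$.

Assume Eq. (12) for $j-1$. A nonempty $(j-1)$-interval $[x,y)$ has $w_j(y)=0$. By Eq. (7), every $(j-1)$-interval therefore satisfies
$$\operatorname{lost}_k(x,y)>Z_{j-1}\quad\Longrightarrow\quad\operatorname{lag}_j(y)\le Z_{j-1}+\Theta_k. \tag{13}$$

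Let $[a,b)$ be a $j$-interval with $\operatorname{lost}_k(a,b)>Z_j$. If no job of $\tau_j$ is pending in it, Eq. (13) proves the claim. Otherwise, take the last such job. Let $r_j$ be its release time, and let $g$ be the smaller of $b$ and its finishing time. Then $[g,b)$ is a $(j-1)$-interval. If $\operatorname{lost}_k(g,b)>Z_{j-1}$, Eq. (13) again proves the claim.

In the remaining case, Lemma 1 gives
$$\operatorname{lost}_k(r_j,b)\le S_j+K_j\Theta_k+Z_{j-1}=Z_j-Z_{j-1}. \tag{14}$$
Consequently, $a<r_j$ and $\operatorname{lost}_k(a,r_j)>Z_{j-1}$. Let $f_j'$ be the finishing time of the previous job of $\tau_j$, or $0$ if there is none, and put $a'=\max(a,f_j')$. Then $[a',r_j)$ is a $(j-1)$-interval, and there are two cases.

- If $\operatorname{lost}_k(a',r_j)>Z_{j-1}$, then $\operatorname{lag}_j(r_j)\le Z_{j-1}+\Theta_k$ by Eq. (13).
- If $\operatorname{lost}_k(a',r_j)\le Z_{j-1}$, then $a'\ne a$, so $a'=f_j'$. Eq. (9) for $\tau_j$ gives $\operatorname{lag}_j(r_j)\le\operatorname{lost}_j(a',r_j)\le Z_{j-1}$.

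In both cases, Eqs. (6) and (14) give $\operatorname{lag}_j(b)\le Z_j+\Theta_k$. This proves Eq. (12), and hence also Eq. (13) for $j=k$.

For the job of $\tau_k$, the interval $[f',r)$ is a $(k-1)$-interval. We use Eq. (13) if $\operatorname{lost}_k(f',r)>Z_{k-1}$, and Eq. (9) otherwise. Either way,
$$\operatorname{lag}_k(r)\le Z_{k-1}+\Theta_k=B_k^{\rm exp}-S_k-K_k\Theta_k .$$
Steps 1 and 2 together prove Eq. (10). ∎

Our proof requires the higher-priority tasks to pass the test. The fully preemptive result in [1] only requires them to meet their deadlines.

**Corollary 1.** With rate-monotonic priorities and $D_i=T_i$, all deadlines are met if every task satisfies Eq. (3) with $B_k=\min(B_k^{\rm lin},B_k^{\rm exp})$.

**Proof.** Regard $\tau_1,\dots,\tau_k$ as ordinary preemptive periodic tasks, with execution time $C_k+B_k$ for $\tau_k$. By the Liu–Layland bound [13], when all are released at time $0$, the first job of $\tau_k$ finishes at some $t\le T_k$. This $t$ satisfies Eq. (1), so Theorem 1 applies. ∎

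## 4 Our Proof of the Lower Bounds

A *profile* is a list $(S_i,K_i,\theta_i)_{i\le n}$. The following theorem limits every blocking rule that depends only on the profile.

**Theorem 2.** Fix a profile and an index $k$. Define $G$ in one of the following ways.

**(a)** For any profile,
$$G=S_k+(K_k+1)\Theta_k+\sum_{i<k}(S_i+K_i\Theta_k).$$

**(b)** If $\theta_i\ge B_k^{\rm exp}$ for $2\le i<k$,
$$G=B_k^{\rm exp}.$$

**(c)** If $k=n\ge3$, $K_1=1$, the tasks $\tau_2,\dots,\tau_{k-1}$ do not suspend, and $\theta_2=\dots=\theta_k=\theta$,
$$G=S_k+\min(2^{k-2}S_1,\;S_1+\theta).$$

Let $B_1,\dots,B_n\ge0$ be any numbers with $B_k<G$. Then there is a task set with this profile in which every $\tau_i$ passes with $B_i$, but $\tau_k$ can miss a deadline. The task set has $D_i=T_i$, harmonic periods, and rate-monotonic priorities.

**Proof.** We divide time into slots of equal length and release one job per slot. Each job inherits the delay of the preceding job and adds its own.

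**Step 1: Choosing the order of the jobs and their delays.** We use jobs $J_1,\dots,J_N$, where $J_x$ belongs to $\tau_{\pi(x)}$.

- In case (a), let $N=k$ and $\pi(x)=x$.
- In cases (b) and (c), let $N=2^{k-1}$, and let $\pi(x)-1$ be the exponent of $2$ in $x$. This is the sequence $1,2,1,3,1,2,1,4,\dots$, in which each $i<k$ occurs $2^{k-1-i}$ times.

In all cases, $J_N$ is the only one of these jobs that belongs to $\tau_k$.

Write $\Theta=\Theta_k$, and choose $0<\gamma<1$ and $\beta$ with $B_k<\beta<\gamma G$. Give $J_x$ the delay
$$d_x=\gamma\,(S_{\pi(x)}+K_{\pi(x)}\Theta).$$
In case (c) only, change this to $\gamma\min\{S_1,\theta/(2^{k-2}-1)\}$ for the jobs of $\tau_1$ other than the last one, $J_{N-1}$. Put
$$\lambda_0=\gamma\Theta,\qquad\lambda_x=\lambda_{x-1}+d_x .$$
In each case, summation gives $\lambda_N=\gamma G$. Moreover, for $1\le x<N$,
$$\pi(x+1)<\pi(x)\quad\Longrightarrow\quad\lambda_x<\theta_{\pi(x)}\ \text{ or }\ \lambda_x=0. \tag{15}$$
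In case (a), the premise never holds. In case (b), it implies $2\le\pi(x)<k$, and $\lambda_x\le\gamma G<G\le\theta_{\pi(x)}$. In case (c), it implies $x\le N-2$, and then $\lambda_x\le\gamma\theta$.

**Step 2: Building a task set that passes.** Let the slot length $u$ be at least four times each of $G$, $B_i$, $S_i$, and $\theta_i$. Set
$$C_i=u\quad(i<k),\qquad C_k=u-\beta,\qquad T_k=Nu .$$
For $i<k$, set $T_i=ku$ in case (a) and $T_i=2^iu$ otherwise.

We check Eq. (1) at $t=T_i$. For $i<k$, its left-hand side is $iu+B_i$ in case (a) and $(2^i-1)u+B_i$ otherwise. Both are at most $T_i$. For $\tau_k$, it is $Nu-\beta+B_k<T_k$.

For $i>k$, set $C_i=2Nu$ and $T_i=MNu$ for a common integer $M$. The left-hand side is then $M(Nu-\beta)+2(i-k)Nu+B_i$. Since $\beta>0$, this is at most $T_i$ for sufficiently large $M$. Thus every task passes.

**Step 3: Building a schedule with a deadline miss.** Release $J_x$ at time $xu$. For $x<N$, also release a job of $\tau_{\pi(x)}$ at time $(N+x)u$. Consecutive releases of $\tau_i$ are exactly $T_i$ apart, and every job uses its full execution time.

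If $\Theta>0$, also release at time $0$ a *background job* of a task $\tau_p$ with $p>k$ and $\theta_p=\Theta$. It does not suspend, so it is ready throughout $[0,2Nu)$. Shortly before time $u$, it begins a section that ends at $u+\lambda_0$. This is allowed because $\lambda_0<\Theta$.

We arrange inductively that $J_x$ starts at $xu+\lambda_{x-1}$, when $J_1,\dots,J_{x-1}$ have finished. This holds for $x=1$. From its start until $(x+1)u$, job $J_x$ is the only pending level-$k$ job.

Let $i=\pi(x)$. If $d_x=0$, the job does not suspend. Otherwise, write $d_x=\gamma_x(S_i+K_i\Theta)$ with $0<\gamma_x<1$. The job repeats the following $K_i$ times: it executes for $u/(4K_i)$ and then suspends for $\gamma_xS_i/K_i$. If $\Theta>0$, the background job begins a section shortly before each suspension ends and completes it $\gamma_x\Theta$ after the suspension ends. This delays $J_x$ by exactly $d_x$, and it is all over by time $xu+\lambda_x+u/4<(x+1)u$. Job $J_x$ then executes without suspending again.

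For $x<N$, job $J_x$ has $\lambda_x$ units of execution left when $J_{x+1}$ is released. If $J_{x+1}$ has lower priority, or if $\lambda_x=0$, there is no preemption. Otherwise, by Eq. (15), $J_x$ can begin a section shortly before this release and remain in it until completion. In either case, $J_x$ finishes at $(x+1)u+\lambda_x$, which continues the induction.

At time $(N+1)u$, job $J_N$ has $\lambda_N+C_k-u=\gamma G-\beta>0$ units of execution left. It uses no section. The higher-priority jobs released from then on do not suspend, and they fill $[(N+1)u,2Nu)$. Hence $J_N$ misses its deadline $2Nu$. ∎

**Corollary 2.** Among the safe rules in which $B_k$ is a function of $k$, $(S_i,K_i)_{i\le k}$, and $\Theta_k$, the rule $B_k^{\rm exp}$ is the smallest, for every value of these arguments.

**Proof.** The rule is safe by Theorem 1. Suppose that another such rule is smaller for some arguments. Complete them to a profile by setting $\theta_i=B_k^{\rm exp}$ for $i\le k$ and, if $\Theta_k>0$, adding a non-suspending task with $\theta_{k+1}=\Theta_k$. The profile determines all blocking times assigned by that rule. Theorem 2(b) then shows that the rule is unsafe. ∎

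For instance, let $\tau_k$ be a non-suspending task of the lowest priority, and let every other task suspend for at most $S$. Under full preemption, a blocking time of $(k-1)S$ suffices [1]. If the higher-priority tasks may have sections of unrestricted length, the optimal value among these rules is $(2^{k-1}-1)S$.

**Corollary 3.** In cases (b) and (c) of Theorem 2, and in case (a) when $\Theta_1=\Theta_k$, the smallest value of $B_k$ over all safe rules that depend only on the profile is exactly $G$.

**Proof.** Replace each minimum in Eq. (4) by its second argument, and take the smaller of the result and Eq. (5). This rule depends only on the profile, is safe by Theorem 1, and is at most $G$ in the stated cases. Theorem 2 gives the reverse inequality. ∎

Case (c) gives the whole transition when only one higher-priority task suspends. The optimal charge for $\tau_1$ equals $S_1$ at $\theta=0$ and grows with slope one until it reaches $2^{k-2}S_1$. We do not determine the optimum for the remaining profiles. Rules that also use execution times or periods can be smaller on particular task sets.

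We close with a small instance of the mechanism in Step 3. Again $D_i=T_i$, and unlisted parameters are zero:

- $T_1=20,\ C_1=10,\ S_1=2,\ K_1=1$;
- $T_2=40,\ C_2=10,\ \theta_2=3$;
- $T_3=40,\ C_3=8$.

Eq. (2) gives the blocking times $8$, $2$, and $2$, with which all three tasks pass. Release the tasks periodically from times $0$, $10$, and $30$, respectively. The following schedule is possible.

| Interval | Activity |
|---|---|
| $[0,12)$ | $\tau_1$, suspended in $[1,3)$ |
| $[12,22)$ | $\tau_2$, non-preemptive in $[19,22)$ |
| $[22,34)$ | $\tau_1$, suspended in $[23,25)$ |
| $[34,40)$ | $\tau_3$ |
| $[40,70)$ | $\tau_1$, $\tau_2$, and $\tau_1$, for 10 units each |

Task $\tau_3$ receives only $6$ units before its deadline $70$. It is never blocked by a lower-priority task, but the section of $\tau_2$ lets two suspensions of $\tau_1$ accumulate against it. Theorem 1 uses $B_3=2S_1=4$ and accepts this task set exactly when $C_3\le6$. The schedule shows that every larger value of $C_3$ can cause a deadline miss.
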